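# THE MATROID-BALANCED COMMON INDEPENDENT SET PROBLEM

Claude

*Autonomous unpublished manuscript*

Three matroids $M_1,M_2,N$ on one finite set are given. We look for a set that is independent in $M_1$ and $M_2$ and contains many disjoint bases of $N$. Representing every class of a coloring is the special case in which $N$ is a direct sum of matroids of rank one.

We show that for arbitrary matroids the passage from a fractional to an integral solution costs at most one base: if a fractional common independent set fractionally packs $k+1$ bases of $N$, then some common independent set contains $k$ disjoint bases of $N$. This is sharp for every $k\ge1$, and it holds simultaneously on all subsets of the ground set. The proof is topological. It gives a polynomial algorithm when the rank of $N$ is constant.

*Keywords:* matroid intersection, spanning tree, base packing, fair representation, rounding

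*AMS Subject Classification:* 05B35, 05E45, 90C27

## 1. INTRODUCTION

Let $M_1,M_2,N$ be matroids on a finite set $E$, with rank functions $r_1,r_2,r$. We identify a matroid with the family of its independent sets. For $r(E)>0$ consider the objective function
$$f(I)=\max\{k:\ I \text{ contains } k \text{ pairwise disjoint bases of } N\}$$
and the problem
$$f(I)\longrightarrow\max,\qquad I\in M_1\cap M_2. \tag{1}$$
If $E$ is partitioned into colors $S_1,\dots,S_p$ and a base of $N$ consists of one element of each color, we call $N$ a *color matroid*. Then $f(I)=\min_i|I\cap S_i|$. If $N$ is the matroid of a connected graph, then $f(I)$ counts edge-disjoint spanning trees in $I$.

Problem (1) has a natural linear relaxation. Put
$$P=\{x\in\mathbb R^E_{\ge0}:\ x(A)\le r_1(A),\ x(A)\le r_2(A)\text{ for all }A\subseteq E\}.$$
Call a vector $x\ge0$ *$t$-thick on* $A\subseteq E$ (in $N$) if
$$x(A\setminus G)\ge t\,(r(A)-r(G))\qquad\text{for all }G\subseteq A .$$
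By theorems of Edmonds (see [14]), $P$ is the convex hull of the characteristic vectors $\chi^I$ of the sets $I\in M_1\cap M_2$, and $f(I)\ge k$ if and only if $\chi^I$ is $k$-thick on $E$.

Berežný and Lacko [6] balanced a constant number of colors in a spanning tree. For two colors they proved an interpolation lemma [6, Lemma 5.1]: along a sequence of single exchanges, every intermediate color count occurs. With two different matroids $M_1,M_2$ this fails already for the perfect matchings of a 4-cycle.

Aharoni, Berger, Kotlar and Ziv [3] conjectured that for a color matroid and a constant vector $x\in P$, some common independent set still has $\lfloor x(S_i)\rfloor-1$ elements of every color. They proved a slightly weaker bound for two colors, and other special cases are in [1, 4]. Rounding under color or linear constraints is also treated in [5, 7, 9] and in the recent preprint [16].

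For an arbitrary third matroid, the known bounds involve a factor 2. The topological theorems of Aharoni and Berger [2] imply that $M_1\cap M_2$ contains a base of $N$ whenever some $x\in P$ is 2-thick on $E$. The iterative method of [11] gives a factor 2 for weighted intersection of three matroids.

We show that in problem (1) the loss is additive for every matroid $N$.

**Theorem 1.1.** For every $x\in P$ there is a set $I\in M_1\cap M_2$ with the following property. Whenever $k\ge1$ is an integer and $x$ is $(k+1)$-thick on a set $A\subseteq E$, the set $I$ contains $k$ pairwise disjoint sets, each of which spans $A$ in $N$.

In particular, if the relaxation of (1) has value $t$, then (1) has value at least $\lfloor t\rfloor-1$. The case $A=E$, $k=1$ is the consequence of [2] quoted above. The case of a color matroid contains the statement conjectured in [3].

Sections 2 and 3 prepare the main tool, a many-dimensional interpolation lemma for two matroids, which is proved in Section 4. Section 5 proves Theorem 1.1, a version with weights, and their sharpness. Section 6 gives the algorithm for constant rank, and Section 7 lists consequences.

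## 2. A COMPLEX AND A MATROID

All complexes are finite simplicial complexes containing the empty face. Homology has coefficients in $\mathbb F_2$. A complex $K$ is *$j$-acyclic* if $\tilde H_i(K)=0$ for all $i\le j$. Thus $(-1)$-acyclic means that $K$ has a vertex, and for $j\le-2$ there is no condition. The homology of a poset is that of its order complex, whose faces are the chains (see [8]).

The link of $\sigma\in K$ is $\operatorname{lk}_K\sigma=\{\tau:\tau\cap\sigma=\emptyset,\ \tau\cup\sigma\in K\}$. We say that $K$ has *depth at least $a$* if $\operatorname{lk}_K\sigma$ is $(a-|\sigma|-2)$-acyclic for every $\sigma\in K$. In that case $\operatorname{lk}_K\sigma$ has depth at least $a-|\sigma|$. Moreover, for a set $Y$ of new vertices the join
$$K*2^Y=\{\sigma\cup Y':\sigma\in K,\ Y'\subseteq Y\}$$
has depth at least $a+|Y|$. Indeed, the link of $\sigma\cup Y'$ is a cone if $Y'\ne Y$, and it equals $\operatorname{lk}_K\sigma$ otherwise.

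The *nullity* of a set in a matroid is its size minus its rank.

**Lemma 2.1.** Let $K$ have depth at least $a$, and let $Q$ be a matroid in which every face of $K$ has nullity at most $q$. Then $K\cap Q$ has depth at least $a-q$.

*Proof.* First let $q=1$. Every face of $K$ outside $Q$ contains exactly one circuit $Z$, and it becomes independent when an element of $Z$ is removed. The relative chain complex therefore splits according to $Z$, and
$$H_i(K,K\cap Q)=\bigoplus_{Z\in K\text{ a circuit}}\tilde H_{i-|Z|}(\operatorname{lk}_KZ)=0\qquad(i\le a-2).$$
By the exact sequence of the pair, $K\cap Q$ is $(a-3)$-acyclic. For $\sigma\in K\cap Q$ we have $\operatorname{lk}_{K\cap Q}\sigma=\operatorname{lk}_K\sigma\cap(Q/\sigma)$. The same argument shows that this link is $(a-|\sigma|-3)$-acyclic.

For general $q$, the sets of nullity at most $j$ form a matroid $Q^j$, the union of $Q$ with a uniform matroid. We have $K=K\cap Q^q$, and every face of $K\cap Q^j$ has nullity at most 1 in $Q^{j-1}$. Apply the first case $q$ times. □

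In the rest of this section and in Sections 3 and 4, both $M_1$ and $M_2$ have rank $n$. For a complex $C$ on $E$ and $d\ge0$, let
$$\mathcal P_d(C)=\{\sigma\in C:\ r_1(\sigma)\ge n-d\},$$
ordered by inclusion. Let $C-G$ denote the complex of faces disjoint from $G$. The next lemma is a form of Wdowinski's higher-dimensional extension [15] of a theorem of [2]. We include a proof.

**Lemma 2.2.** Suppose that $C-G$ is $(n-r_1(G)-2)$-acyclic for every flat $G$ of $M_1$. Then $\mathcal P_d(C)$ is $(d-1)$-acyclic for every $d\ge0$.

*Proof.* Let $\mathcal G$ be a family of flats of $M_1$ that is closed under taking subflats. Let $\mathcal U(\mathcal G)$ be the poset of faces of $C$ whose closure is not in $\mathcal G$. We prove by induction on $|\mathcal G|$ that $\mathcal U(\mathcal G)$ is $(n-j-2)$-acyclic if all members of $\mathcal G$ have rank at most $j$. The lemma is the case of all flats of rank at most $n-d-1$.

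If $\mathcal G=\emptyset$, the poset has a least element, so all its reduced homology vanishes. Otherwise take a maximal $G\in\mathcal G$ and put
$$\mathcal U'=\mathcal U(\mathcal G\setminus\{G\}),\qquad \mathcal U''=\{\sigma\in C:\sigma\not\subseteq G\}.$$
Then $\mathcal U'\cap\mathcal U''=\mathcal U(\mathcal G)$, and the following hold.

- $\mathcal U'$ is $(n-j-2)$-acyclic by induction.
- $\mathcal U''$ is $(n-j-2)$-acyclic, because $\sigma\mapsto\sigma\setminus G$ gives a deformation retraction onto the poset of nonempty faces of $C-G$.
- $\mathcal U'\cup\mathcal U''=\mathcal U(\{\text{proper subflats of }G\})$ is $(n-j-1)$-acyclic by induction.

Both $\mathcal U'$ and $\mathcal U''$ are closed upwards in $C$, so every chain of their union lies in one of them. The Mayer–Vietoris sequence completes the induction. □

## 3. THE COMPLEX OF A WEIGHT SPLITTING

Let $u\in\mathbb R^E$. The sets $\{e:u(e)\ge\theta\}$, $\theta\in\mathbb R$, are called the *upper sets* of $u$. They form a chain $E=U_0\supsetneq U_1\supsetneq\dots\supsetneq U_\ell=\emptyset$. Put $E_j=U_{j-1}\setminus U_j$.

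A base $B$ of $M_1$ has maximum $u$-weight if and only if $|B\cap U_j|=r_1(U_j)$ for all $j$. These bases are the bases of the matroid
$$M_1^u=A_1\oplus\dots\oplus A_\ell,\qquad A_j=(M_1|U_{j-1})/U_j .$$
The matroid $M_2^v$ is defined in the same way. Call $(u,v)$ a *splitting* if $M_1^u$ and $M_2^v$ have a common base.

Given a splitting and an upper set $U$ of $u$, define
$$Q_U=\{X\subseteq E\setminus U:\ X\cup(B\cap U)\in M_2^v\text{ for some base }B\text{ of }M_1^u\}.$$
This family contains $\emptyset$. A set $X\subseteq E\setminus U$ belongs to it exactly when $X\cup U$ is independent in the union of $M_2^v$ and the dual of $M_1^u|U$. Hence $Q_U$ is a contraction of that union, and so it is a matroid. Finally, define the complex
$$C(u,v)=\{\sigma\subseteq E:\ \sigma\setminus U\in Q_U\text{ for every upper set }U\text{ of }u\}.$$
Taking $U=\emptyset$ shows that $C(u,v)\subseteq M_2^v$.

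We say that $u'$ is *coarser* than $u$ if $u(e)\ge u(g)$ always implies $u'(e)\ge u'(g)$.

**Lemma 3.1.** Let $(u,v)$ be a splitting.

(a) If $T\in C(u,v)$ and $|T|=n$, then $(u+v)(T)\ge(u+v)(B)$ for every common base $B$ of $M_1$ and $M_2$.

(b) If $u'$ is coarser than $u$ and $v'$ is coarser than $v$, then $(u',v')$ is a splitting and $C(u,v)\subseteq C(u',v')$.

*Proof.* (a) The set $T$ is a base of $M_2^v$, so $v(T)\ge v(B)$. For every upper set $U$, the condition $T\setminus U\in Q_U$ gives $|T\setminus U|\le n-r_1(U)$. Therefore $|T\cap U|\ge r_1(U)\ge|B\cap U|$. The vector $u$ is a constant plus a nonnegative combination of the vectors $\chi^U$, so $u(T)\ge u(B)$.

(b) Every upper set of $u'$ is an upper set of $u$. Hence every base of $M_1^u$ is a base of $M_1^{u'}$, and likewise for $M_2$. Thus $C(u',v')$ is defined by fewer and weaker conditions. □

**Lemma 3.2.** For every splitting $(u,v)$ and every $d\ge0$, the poset $\mathcal P_d(C(u,v))$ is $(d-1)$-acyclic.

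*Proof.* We verify the assumption of Lemma 2.2. Fix a flat $G$ of $M_1$ and put
$$Y_j=E_j\setminus G,\qquad b_j=r_{A_j}(E_j)-r_{A_j}(G\cap E_j).$$
Every base of $A_j$ has at least $b_j$ elements in $Y_j$. Since $M_1^u\subseteq M_1$, we have $\sum_jb_j\ge n-r_1(G)$.

Define $K_0=\{\emptyset\}$ and
$$K_j=(K_{j-1}*2^{Y_j})\cap Q_{U_j}\qquad(1\le j\le\ell).$$
Then $K_\ell=C(u,v)-G$.

Let $\sigma\in K_{j-1}$. Since $\sigma\in Q_{U_{j-1}}$, some base $B$ of $M_1^u$ satisfies $\sigma\cup(B\cap U_{j-1})\in M_2^v$. The same base shows that $\sigma\cup(B\cap Y_j)\in Q_{U_j}$. So $\sigma\cup Y_j$, and hence every face of $K_{j-1}*2^{Y_j}$, has nullity at most $|Y_j|-b_j$ in $Q_{U_j}$.

If $K_{j-1}$ has depth at least $a$, the join has depth at least $a+|Y_j|$. By Lemma 2.1, $K_j$ then has depth at least $a+b_j$. As $K_0$ has depth at least 0, the complex $K_\ell$ has depth at least $n-r_1(G)$. In particular, it is $(n-r_1(G)-2)$-acyclic. □

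## 4. INTERPOLATION BETWEEN MANY WEIGHT FUNCTIONS

The next lemma takes the place of the exchange sequence in [6]. Its one-dimensional predecessor for two matroids is the gasoline argument of [7]. The use of chain maps to obtain a statement of Sperner type follows Meshulam [12].

We need two standard results.

- *Weight splitting* (Frank [10]). If $M_1,M_2$ have a common base, then every $c\in\mathbb R^E$ equals $u+v$ for some splitting $(u,v)$. It follows that every common base of maximum $c$-weight is a base of both $M_1^u$ and $M_2^v$.
- *The Hopf trace formula* (see [13]). For a chain map of a finite complex to itself, the alternating sum of the traces on the chain groups equals that on the homology groups.

**Lemma 4.1.** Let $M_1,M_2$ have a common base. Let $L$ be a finite poset with a greatest element, let $\varphi:2^E\to L$ be order-preserving, and let a vector $c_a\in\mathbb R^E$ be given for every $a\in L$. Then there are $m\ge0$ and sets $\sigma_0\subset\sigma_1\subset\dots\subset\sigma_m$ such that:

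(a) $\sigma_0\in M_1\cap M_2$, the set $\sigma_m$ is a base of $M_2$, and $|\sigma_j\setminus\sigma_{j-1}|=1$ for $1\le j\le m$;

(b) $\varphi(\sigma_0),\dots,\varphi(\sigma_m)$ are distinct;

(c) some convex combination $c$ of $c_{\varphi(\sigma_0)},\dots,c_{\varphi(\sigma_m)}$ satisfies $c(\sigma_m)\ge c(B)$ for every common base $B$.

*Proof.* Let $\Lambda$ be the order complex of $L$, realized geometrically. It is a cone. For a point $\lambda\in\Lambda$ with barycentric coordinates $\lambda_a$, put $c_\lambda=\sum_a\lambda_ac_a$.

*Step 1: a continuous splitting.* Cut the simplices of $\Lambda$ by the equations $c_\lambda(B)=c_\lambda(B')$, where $B,B'$ are common bases, and triangulate the result. On each new simplex, a single common base $B$ has maximum $c_\lambda$-weight throughout.

At every vertex of this triangulation choose a splitting with $u_\lambda+v_\lambda=c_\lambda$, and extend $u_\lambda,v_\lambda$ affinely over each simplex. The base $B$ is $u_\lambda$-optimal in $M_1$ and $v_\lambda$-optimal in $M_2$ at all vertices of its simplex, and hence on the whole simplex. So $(u_\lambda,v_\lambda)$ is a splitting with sum $c_\lambda$ for every $\lambda$.

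Cut the simplices further by all equations $u_\lambda(e)=u_\lambda(g)$ and $v_\lambda(e)=v_\lambda(g)$. This gives a polyhedral subdivision of $\Lambda$. On the relative interior of each cell $\tau$, the complex $C(u_\lambda,v_\lambda)$ is constant; denote it by $C_\tau$. By continuity and Lemma 3.1(b),
$$C_\tau\subseteq C_{\tau'}\quad\text{whenever }\tau'\text{ is a face of }\tau. \tag{2}$$

*Step 2: a chain map.* Let $\Sigma$ be the barycentric subdivision of this polyhedral complex. A simplex $s$ of $\Sigma$ is a chain of cells, and we let $\tau(s)$ be the smallest of them. If $s'$ is a nonempty face of $s$, then $C_{\tau(s')}\subseteq C_{\tau(s)}$ by (2).

We construct a chain map $\psi$ from $\Sigma$ to the order complex of $2^E$ such that, for each $d$-dimensional simplex $s$, the chain $\psi(s)$ is supported in $\mathcal P_d(C_{\tau(s)})$.

For a vertex $s$, let $\psi(s)$ be any one element of $\mathcal P_0(C_{\tau(s)})$, which is nonempty by Lemma 3.2. For $d\ge1$, the chain $\psi(\partial s)$ is already defined and is a reduced $(d-1)$-cycle in $\mathcal P_d(C_{\tau(s)})$. By Lemma 3.2 it is the boundary of a $d$-chain in that poset. Take this chain as $\psi(s)$.

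*Step 3: a fixed simplex.* Since $\varphi$ preserves order, it induces a simplicial map of order complexes. Compose the subdivision chain map from $\Lambda$ to $\Sigma$ with $\psi$ and then with $\varphi_\#$. The result is a chain map of $\Lambda$ to itself that sends vertices to vertices.

As $\Lambda$ is a cone, the Hopf formula shows that the traces of this map on the chain groups sum to 1 in $\mathbb F_2$. Hence some simplex $\alpha$ of $\Lambda$ occurs in its own image. Let $m$ be its dimension. There is then an $m$-simplex $s$ of $\Sigma$ contained in $\alpha$, and a chain
$$\sigma_0\subsetneq\dots\subsetneq\sigma_m\quad\text{in }\mathcal P_m(C_{\tau(s)})$$
which $\varphi$ maps bijectively onto the vertices of $\alpha$. This gives (b).

All $\sigma_j$ are independent in $M_2$, so
$$n-m\le r_1(\sigma_0)\le|\sigma_0|\le|\sigma_m|-m\le n-m .$$
Equality holds throughout, which gives (a). For (c), choose $\lambda$ in the relative interior of $\tau(s)\subseteq\alpha$, put $c=c_\lambda$, and apply Lemma 3.1(a) to $\sigma_m$. □

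## 5. CATEGORIES CARRYING ARBITRARY MATROIDS

We now construct the map $\varphi$. Consider a matroid on a set $S$ with rank function $r$, numbers $0<W\le\theta$, and weights $0\le w(e)\le W$. For $X\subseteq S$, the function
$$h_X(F)=w(X\cap F)-\theta\,r(F),\qquad F\subseteq S,$$
is supermodular. It therefore has a unique largest maximizer $\Phi(X)$. This set is a flat, since taking the closure does not decrease $h_X$.

The map $\Phi$ preserves inclusion. Indeed, let $X\subseteq X'$, $F=\Phi(X)$ and $F'=\Phi(X')$. Then
$$h_{X'}(F\cup F')-h_{X'}(F')\ge h_X(F\cup F')-h_X(F')\ge h_X(F)-h_X(F\cap F')\ge0,$$
so $F\subseteq F'$.

**Lemma 5.1.** Let $X_j=X_{j-1}\cup\{e_j\}\subseteq S$ for $1\le j\le m$, and suppose that the flats $F_j=\Phi(X_j)$, $0\le j\le m$, are distinct.

(a) For $0\le j\le m$ we have $w(X_m\setminus F_j)\le(\theta+W)(r(S)-r(F_j))$, with strict inequality if $F_m\ne S$. If $w\equiv1$ and $\theta$ is an integer, the same holds with $\theta$ in place of $\theta+W$.

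(b) If $F_m=S$, then the coordinatewise product $w\chi^{X_0}$ is $(\theta-W)$-thick on $S$.

*Proof.* For $j\ge1$ put $D_j=F_j\setminus F_{j-1}$ and $d_j=r(F_j)-r(F_{j-1})\ge1$. Since $F_{j-1}$ is the largest maximizer of $h_{X_{j-1}}$ and $F_j$ maximizes $h_{X_j}$,
$$w(X_{j-1}\cap D_j)<\theta d_j\le w(X_j\cap D_j). \tag{3}$$
Thus $e_j\in D_j$. The sets $D_j$ are disjoint, so $e_j$ is the only element of $X_m\setminus X_0$ in $D_j$.

(a) By (3),
$$w(X_m\cap D_j)<\theta d_j+W\le(\theta+W)d_j.$$
In the integral case, (3) gives $w(X_m\cap D_j)=\theta d_j$. Moreover $w(X_m\setminus F_m)\le\theta(r(S)-r(F_m))$, strictly if $F_m\neq S$, because $F_m$ is the largest maximizer of $h_{X_m}$. Add the bounds for $D_{j+1},\dots,D_m$ and $S\setminus F_m$.

(b) Let $G\subseteq S$ and put $F_{-1}=\emptyset$. For $0\le j\le m$ define
$$G_j=F_{j-1}\cup(G\cap F_j),\qquad\delta_j=r(F_j)-r(G_j).$$
From $h_{X_j}(F_j)\ge h_{X_j}(G_j)$ we get $w(X_j\cap(F_j\setminus G_j))\ge\theta\delta_j$. Replacing $X_j$ by $X_0$ removes at most one element of this set. Hence
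$$w(X_0\cap(F_j\setminus G_j))\ge(\theta-W)\delta_j,$$
the case $\delta_j=0$ being trivial.

The sets $F_j\setminus G_j$ partition $S\setminus G$. By submodularity,
$$r(G_j)-r(F_{j-1})\le r(G\cap F_j)-r(G\cap F_{j-1}),$$
so $\sum_j\delta_j\ge r(S)-r(G)$. Summing over $j$ proves (b). □

**Theorem 5.2.** Let $E$ be partitioned into categories $S_1,\dots,S_p$, and let $N_i$ be a matroid on $S_i$. Thickness on $S_i$ refers to $N_i$. Let $x\in P$, $t_i\ge0$, $W_i>0$, and $0\le w(e)\le W_i$ for $e\in S_i$. Assume that one of the following holds.

(i) $w\equiv1$, and for every $i$ we have $W_i=1$, $t_i$ is an integer, and $x$ is $(t_i+1)$-thick on $S_i$.

(ii) For every $i$, the vector $wx$ is $(t_i+2W_i)$-thick on $S_i$.

Then there is $I\in M_1\cap M_2$ such that $w\chi^I$ is $t_i$-thick on $S_i$ for every $i$. If $r_1(E)=r_2(E)=x(E)=n$, then $I$ can be chosen with $|I|\ge n-\sum_i r_{N_i}(S_i)$.

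*Proof.* First suppose that $r_1(E)=r_2(E)=x(E)=n$. Then $x$ is a convex combination of common bases.

Let $\Phi_i$ be the map defined above for $N_i$ and $\theta_i=t_i+W_i$. Apply Lemma 4.1 with $L=2^E$ and
$$\varphi(\sigma)=\bigcup_i\Phi_i(\sigma\cap S_i),\qquad c_F=w\chi^{E\setminus F}.$$
Each step of the resulting chain adds one element and changes $\varphi$. If the element lies in $S_i$, only $\Phi_i$ can change. So for every $i$, the distinct sets among $\sigma_0\cap S_i,\dots,\sigma_m\cap S_i$ satisfy the assumption of Lemma 5.1. In particular $m\le\sum_ir_{N_i}(S_i)$.

Suppose that $\varphi(\sigma_m)\ne E$, and let $F=\varphi(\sigma_j)$ for some $j$. Lemma 5.1(a) and the assumed thickness give
$$w\bigl((\sigma_m\cap S_i)\setminus F\bigr)\le(wx)(S_i\setminus F)$$
for every $i$. The inequality is strict for each $i$ with $\Phi_i(\sigma_m\cap S_i)\ne S_i$, and there is such an $i$. Hence $c_F(\sigma_m)<c_F\cdot x$.

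This holds for every $j$, so the vector $c$ of Lemma 4.1(c) satisfies
$$c(\sigma_m)<c\cdot x\le\max\{c(B):B\text{ a common base}\},$$
a contradiction. Therefore $\varphi(\sigma_m)=E$. By Lemma 5.1(b), the set $I=\sigma_0$ has the required thickness, and $|I|=n-m$.

In the general case put $n=|E|$ and take a set $D$ of $n$ new elements. Replace each $M_j$ by the truncation to rank $n$ of its direct sum with the free matroid on $D$. Every original common independent set extends to a common base by elements of $D$. Hence $x$ extends to a convex combination of common bases. Make $D$ a new category with a matroid of rank zero, apply the first case, and delete the elements of $D$ from $I$. □

*Proof of Theorem 1.1.* For $k\ge1$, let $F_k$ be the largest maximizer of the supermodular function
$$g_k(F)=x(F)-(k+1)r(F).$$
By maximality, $x$ is $(k+1)$-thick on $F_k$. Conversely, if $x$ is $(k+1)$-thick on $A$, then
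$$g_k(A\cup F_k)-g_k(F_k)\ge g_k(A)-g_k(A\cap F_k)\ge0,$$
so $A\subseteq F_k$. It follows that $F_1\supseteq F_2\supseteq\cdots$. Also $r(F_k)=0$ once $k+1>x(E)$.

Take the nonempty sets $S_k=F_k\setminus F_{k+1}$ as categories, with $N_k=(N|F_k)/F_{k+1}$ and $t_k=k$. Let the remaining elements form a category of rank zero. For $G\subseteq S_k$ we have $g_k(F_k)\ge g_k(F_{k+1}\cup G)$. This says that $x$ is $(k+1)$-thick on $S_k$ in $N_k$.

By Theorem 5.2(i) and the base packing theorem, some $I\in M_1\cap M_2$ contains $j$ disjoint bases of $N_j$ for every $j$. The union of one base of each $N_j$ with $j\ge k$ spans $F_k$. Hence $I$ contains $k$ disjoint sets that span $F_k$, and each of them spans $A$. □

**Remark 5.1.** For every $k\ge1$, the number $k+1$ in Theorem 1.1 cannot be decreased.

Take $p-1$ disjoint 4-cycles, and let $A_j,B_j$ be the two perfect matchings of the $j$th cycle. Put $x=1-j/p$ on $A_j$ and $x=j/p$ on $B_j$. Give $A_j$ the color $j$ and $B_j$ the color $j+1$. Every color has $x$-value $2-2/p$. A matching meets at most one color in each cycle, so it misses some color.

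Now add $k-1$ isolated edges of each color, with $x=1$. Let $M_1\cap M_2$ be the family of matchings of this bipartite graph, and let $N$ be the color matroid. Then $x\in P$ is $(k+1-2/p)$-thick on $E$, while $f(I)\le k-1$ for every matching $I$. For $k=1$, the same example shows that the coefficient 2 in Theorem 5.2(ii) is optimal.

## 6. A THIRD MATROID OF CONSTANT RANK

Let the matroids be given by independence oracles, and let $\rho=r(E)\ge1$. For a color matroid, $\rho$ is the number of colors.

A set $A$ is *tight* for $x$ in $M_j$ if $x(A)=r_j(A)$. Tight sets are closed under union and intersection. Suppose that $x$ lies in the base polytope of $M_j$, and take a maximal chain of tight subsets of the support of $x$. Call the differences of consecutive members *blocks*. Every tight subset of the support is a union of blocks.

Let $M_j(x)$ be the direct sum of the minors that this chain induces on the blocks, with all other elements as loops. Then $M_j(x)\subseteq M_j$, and $x$ lies in the base polytope of $M_j(x)$.

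**Algorithm BalancedIntersection**

```
Input :   Matroids M1, M2, N.
Output :  A common independent set I with f(I) >= optimum of (1) - 1.
K0 :      Extend M1, M2 to rank n = |E| as in the proof of Theorem 5.2;
          the new elements are loops of N.
K1 :      Find the largest integer t for which the polytope
          P_t = {x in P : x(E) = n, x is t-thick on E} is nonempty.
K2 :      if t <= 1 then OUTPUT the empty set, STOP.
K3 :      Find a vertex x of P_t and the matroids M1(x), M2(x).
K4 :      for each common independent set I of M1(x), M2(x)
          with |I| >= n - rho do
K5 :        if f(I) >= t - 1 then OUTPUT I without new elements, STOP.
```

**Lemma 6.1.** Algorithm BalancedIntersection is correct and runs in $2^{O(\rho)}n^{2\rho+O(1)}$ time.

*Proof.* The optimum of (1) is at most $t$. Theorem 5.2(i), applied to $M_1(x)$, $M_2(x)$ and the single category $E$, shows that step K5 succeeds. Steps K1, K3 and K5 are polynomial by submodular minimization, the ellipsoid method and matroid union [14]. It remains to list the sets in K4.

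An element with $x_e=1$ forms a block by itself. The other blocks of $M_j(x)$ partition $E'=\{e:0<x_e<1\}$, and each has at least two elements. Let $b_j$ be their number. A block with two elements is a parallel pair.

The sets $G$ whose thickness inequality is tight also form a lattice, so their equations are spanned by those of a chain. Members of this chain with equal rank give the same equation on the support of $x$, and members of rank $\rho$ give a trivial one. Thus thickness contributes at most $\rho$ equations. Since $x$ is a vertex, $|E'|\le b_1+b_2+\rho$.

Summing over the blocks $K\subseteq E'$ of both matroids, we obtain
$$\sum_K(|K|-2)=2|E'|-2b_1-2b_2\le2\rho.$$
So at most $6\rho$ elements lie in a block of size at least three. Call them *special*.

View the two-element blocks as edges of a multigraph on $E'$. Its components are even cycles and paths, possibly trivial, whose ends are special. Alternating signs along a cycle preserve all block equations. Since $x$ is a vertex, there are therefore at most $\rho$ cycles.

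A set $I$ in K4 misses at most $\rho$ blocks of each matroid, and it meets every other block of size at most two in exactly one element. Hence $I$ is determined by the missed blocks, its special elements, and the membership of one element from each cycle. This leaves at most $2^{7\rho}(n+1)^{2\rho}$ candidates, which can be generated and tested directly. □

## 7. FURTHER CONSEQUENCES

We first return to spanning trees. The graph may be arbitrary, and the number of colors is unrestricted.

**Corollary 7.1.** Let a graph have $b$ edge-disjoint spanning trees. Suppose that its edge set is a union of $d\le b$ independent sets in each of two matroids $M_1,M_2$. Then the graph has $\lfloor b/d\rfloor-1$ edge-disjoint spanning trees whose union is independent in both matroids. In particular, given two edge colorings, the union can be required to contain at most $\lceil|S|/d\rceil$ edges of each color class $S$ of either coloring.

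*Proof.* The constant vector $1/d$ lies in $P$ and is $(b/d)$-thick on $E$ in the graphic matroid. Apply Theorem 1.1. □

The theorem also gives a packing result for a pair of matroids.

**Corollary 7.2.** Let $E$ be a union of $d$ independent sets of a matroid $M$, and let $N$ have $b\ge d$ disjoint bases. Then there are $d$ disjoint independent sets of $M$, each containing $\lfloor b/d\rfloor-1$ disjoint bases of $N$. In particular, $N$ has at least $b-2d+1$ disjoint bases that are independent in $M$.

*Proof.* Work on $E\times\{1,\dots,d\}$. Let $M_1$ be the direct sum of $d$ copies of $M$, and let $M_2$ allow at most one copy of each element. Take the direct sum of $d$ copies of $N$ as the third matroid. The constant vector $1/d$ lies in $P$ and is $(b/d)$-thick on each copy of $E$. Apply Theorem 1.1 and intersect $I$ with the copies. □

**Remark 7.1.** For a color matroid, the last construction gives $d$ disjoint independent sets of $M$, each with at least $\lfloor|S_i|/d\rfloor-1$ elements of every color $S_i$. Some elements may remain unused. It therefore does not settle the conjecture of [4], which asks for a nearly balanced partition of the whole ground set into bases.
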